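# Spectral Structured Prediction Can Be Reliably Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral method for structured prediction reads binary node labels from the signs of the dominant eigenvector of a noisy signed adjacency matrix. Zheng and Honorio bound its accuracy using the eigen gap and a centrality parameter $\delta$, or the Fiedler value minus a degree penalty. We show how far such guarantees can be improved.

First, with a large eigen gap, their argument certifies a proportion $\delta^2$ of correct labels. We prove that this is tight: the remaining labels can be almost all wrong, although every edge is more likely to be right than wrong. Adding a bounded number of edges can produce this failure on a graph where the method was exact. A similar failure occurs on regular graphs, so degree normalization does not prevent it.

Second, we determine when expansion alone guarantees recovery. The sharp thresholds are $4\pi^2 n(\log\log n/\log n)^3$ for the Fiedler value and $8n(\log\log n/\log n)^2$ for the Cheeger constant.

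## 1 Introduction

Many prediction tasks in language and vision assign labels jointly to the nodes of a graph, using local evidence. Globerson et al. [8] proposed a model that isolates the role of the graph. Each edge reports whether its endpoints have the same label, and each report is flipped independently with probability $p<1/2$.

Semidefinite programming (SDP) recovers all labels on graphs with sufficient expansion [1, 4]. For fixed $p$, a Cheeger constant much larger than $n^{3/4}\log^{1/4}n$ suffices on every $n$-node graph [4]. Rounding the dominant eigenvector is a cheaper alternative [11], and is well understood when the expected matrix has low rank [2]. Zheng and Honorio [16] analyzed this method on general graphs. Their bounds involve the cosine $\delta$ between the graph's Perron vector and the constant vector. In terms of the Fiedler value, they also pay a penalty equal to the maximum degree minus the average degree.

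One might expect that noise can at worst turn some labels into coin tosses, since every walk has a positive expected sign relative to the truth. We show that this is false. Our contributions are the following.

1. For every $\alpha\in(0,1)$, we construct graphs with $\delta^2\approx\alpha$ and a linear eigen gap on which the method is right on $\alpha n$ nodes and wrong on nearly all others. The graphs do not depend on $p$ within a prescribed range, and SDP is exact on them.
2. We find, with sharp constants, the Fiedler value and the Cheeger constant that guarantee recovery without assumptions on degrees, eigen gap or $\delta$.
3. We construct regular graphs on which the method reliably reverses one half of the labels.

Signed sums over directed paths are central to our examples. They were introduced in the theory of hopping conduction [10], where the question is whether their sign on a lattice stays positively biased or becomes unbiased [3]. Our sums are negative with probability close to one. The mechanism is the classical observation that repeatedly staking everything on a favorable bet leads to ruin [9].

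Our host graphs are thickened versions of the kites that maximize the ratio between entries of a Perron vector [5, 12]. Zhang [15] bounds this ratio through the diameter and the Fiedler value, and studies related blown-up cycles. That approach loses a factor as large as the maximum degree at each step. We need a total ratio below $n$, which requires a different argument.

## 2 Preliminaries

### 2.1 Notation

Graphs are simple and have $n$ nodes. We write $\mathbf E$ for the adjacency matrix and $\mathbf L$ for the Laplacian. Eigenvalues are listed in decreasing order, and $\mathbf v_1$ denotes a dominant eigenvector. Inequalities between vectors or matrices are entrywise. The Fiedler value and Cheeger constant are
$$a_G=\lambda_{n-1}(\mathbf L),\qquad h_G=\min_{0<|S|\le n/2}\frac{e(S,S^c)}{|S|}.$$
Neither decreases when edges are added, and $d_{\min}\ge h_G\ge a_G/2$.

Following [16], $\theta(\mathbf a,\mathbf b)$ is the angle between two vectors, and
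$$\delta=|\cos\theta(\mathbf v_1(\mathbf E),\mathbf 1)|,\qquad \rho(\mathbf a,\mathbf b)=\frac1n\max_{\sigma=\pm1}|\{i:\sigma a_ib_i>0\}|.$$
Logarithms are natural. Throughout,
$$\beta=1-2p,\qquad \Lambda=\frac{\log n}{\log\log n}.$$

### 2.2 Inference in Structured Prediction

For unknown labels $\mathbf y^*\in\{\pm1\}^n$, we observe $A_{ij}=E_{ij}y_i^*y_j^*z_{ij}$. The edge signs $z_{ij}=z_{ji}$ are independent and equal $-1$ with probability $p$. The spectral method outputs the signs of $\mathbf v=\mathbf v_1(\mathbf A)$. In [16], node observations only select the global sign, so we omit them.

The method is *right on $U$ and wrong on $W$* if $\lambda_1(\mathbf A)$ is simple and, for one choice of global sign, $v_iy_i^*>0$ on $U$ and $v_iy_i^*<0$ on $W$. It is *exact* if it is right on all nodes. Conjugating by $\mathrm{Diag}(\mathbf y^*)$ lets us take $\mathbf y^*=\mathbf 1$ in all proofs.

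## 3 Main Results

We state the theorems first and the supporting lemmas afterwards. Full proofs are in Appendix B.

### 3.1 Limits on the Proportion of Correct Labels

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1/4)$. There is a constant $C$ such that, for all large $n$, there are graphs $G^0\subset G$ on $n$ nodes differing in at most $C$ edges, and disjoint node sets with $|U|=\lceil\alpha n\rceil$ and $|W|\ge(1-\alpha-\epsilon)n$, for which the following hold.*

*(a) Both graphs have Cheeger constant at least $n/(C\Lambda^2)$, Fiedler value at least $n/(C\Lambda^3)$, and*
$$\delta^2=\alpha+o(1),\qquad \lambda_1(\mathbf E)-\lambda_2(\mathbf E)=(1+o(1))d_{\max}=(\alpha+o(1))n.$$

*(b) On $G^0$, the spectral method is exact with probability $1-o(1)$.*

*(c) On $G$, it is right on $U$ and wrong on $W$ with probability at least $1-\epsilon-o(1)$.*

*Parts (b) and (c) hold uniformly for $p\in[\epsilon,1/2-\epsilon]$.*

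*Proof sketch.* The graph $G^0$ is a clique $U$ followed by a chain of smaller cliques, along which the eigenvector decays. We add a shortcut of bounded size whose signed path sum is usually negative (Lemma 1). The shortcut dominates the signal arriving along the chain. The rest of the chain then copies the wrong sign (Lemma 2). ∎

This determines the worst-case accuracy under the hypotheses of [16].

**Corollary 1.** *Fix $\alpha\in[1/2,1)$, and consider graph sequences with $\delta^2\to\alpha$ and $\lambda_1(\mathbf E)-\lambda_2(\mathbf E)\gg\sqrt{d_{\max}\log n}$. For fixed $p$, every such sequence satisfies $\rho(\mathbf v,\mathbf y^*)\ge\alpha-o_P(1)$. There is one such sequence, with $a_G\ge n/\log^3n$, on which $\rho(\mathbf v,\mathbf y^*)\to\alpha$ in probability for every $p\in(0,1/2)$.*

*Proof.* The first claim is the argument of [16]. Lemmas 5 and 6 give $|\cos\theta(\mathbf v,\mathbf y^*)|=\delta+o_P(1)$, and Cauchy–Schwarz gives $\rho\ge\cos^2\theta$. For the second claim, let $\epsilon\to0$ sufficiently slowly in Theorem 1. ∎

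**Remark 1.** Labeling the nodes outside $U$ at random would give accuracy $(1+\delta^2)/2$, which is better than the spectral method. Theorem 2 of [16] is stated for every target accuracy in $(1/2,1)$. Corollary 1 shows that it must be restricted to targets at most $\delta^2$.

### 3.2 Sharp Expansion Thresholds

The expansion in Theorem 1 has the largest order at which failure is possible.

**Theorem 2.** *Fix $p\in(0,1/2)$ and $\epsilon\in(0,1)$.*

*(a) The spectral method is exact with probability $1-O(1/n)$, uniformly over all graphs satisfying*
$$a_G\ge(1+\epsilon)\frac{4\pi^2n}{\Lambda^3}\qquad\text{or}\qquad h_G\ge(1+\epsilon)\frac{8n}{\Lambda^2}.\tag{1}$$

*(b) Replace $1+\epsilon$ by $1-\epsilon$ in either inequality. For some $c=c(\epsilon)>0$ and all large $n$, there is a graph satisfying that inequality on which $\rho(\mathbf v,\mathbf y^*)\le1-cp$ with probability $1-o(1)$.*

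*Proof sketch.* If the eigenvector decays by more than a factor $n$, one noisy edge can outweigh all other edges at a node. Optimally shaped chains achieve this just below (1), by Lemma 3. Above (1), Lemma 4 excludes such decay. We then turn on the noise continuously and show that no entry can reach zero. ∎

**Remark 2.** The Fiedler-value bounds in [16] require $a_G>d_{\max}-d_{\mathrm{avg}}$. Part (a) allows this degree difference to be of order $\Lambda^3a_G$, and concludes exact recovery. Part (b) shows that exact and almost exact recovery have the same threshold.

**Remark 3.** For fixed $p$, Theorem 2 of [4] bounds the failure probability of SDP by $2n\exp(-\Omega(h_G^4/d_{\max}^3))$. On the graphs of Theorems 1 and 2(b), this is $\exp(-n/\mathrm{polylog}\,n)$. The similarity between the two guarantees, noted in [16] for regular graphs, therefore cannot extend to general graphs.

### 3.3 Intermediate Lemmas

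A *graded graph* $H$ of depth $D$ has levels $0,\dots,D$, with edges only between consecutive levels. The extreme levels are single nodes, the source and the sink. Every node lies on a source–sink path of length $D$. Summing over these paths, define the integer
$$\Sigma_H=\sum_P\prod_{e\in P}z_e.$$
Its expectation is always positive.

**Lemma 1.** *For every $\epsilon\in(0,1/4)$, there is a graded graph $H$ with $\mathbb P(\Sigma_H\le-1)\ge1-\epsilon$ for all $p\in[\epsilon,1/2-\epsilon]$.*

*Proof sketch.* For independent noisy signs $\zeta_t$, the polynomial $2\prod_{t\le m}(1+\zeta_t)-1$ has positive coefficients. It equals $-1$ unless every sign is positive. We approximate it by a normalized path sum, and then combine the graphs for different values of $p$. ∎

A *chain* consists of cliques $V_0,\dots,V_r$, with consecutive cliques completely joined. Its layer sizes satisfy $s_0=\Theta(n)$ and, uniformly for $j\ge1$, $s_j=\Theta(n/\Lambda)$. Put $S_j=s_0+\dots+s_j$, and let $\mathbf v^{(j)}$ be the restriction of $\mathbf v$ to $V_j$.

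**Lemma 2.** *Let $G$ be a chain with $O(n)$ extra edges, and let $\beta$ be bounded away from zero. With probability $1-o(1)$, the following hold.*

*(i) The eigenvalue $\lambda=\lambda_1(\mathbf A)=(\beta+o(1))s_0$ is simple. We can scale $\mathbf v$ so that $\|\mathbf v\|_\infty=1$ and $v_i=1-o(1)$ on $V_0\cup V_1$.*

*(ii) Suppose $\boldsymbol\phi>0$ equals $1$ on $V_0\cup V_1$ and satisfies $(\mathbf E\boldsymbol\phi)_i\le\lambda\phi_i/2$ elsewhere. Then $|\mathbf v|\le\boldsymbol\phi$.*

*(iii) Suppose $j\ge1$, no extra edge meets a layer after $V_j$, and $\cos\theta(\mathbf v^{(j)},\sigma\mathbf 1)\ge\beta/2$ for a sign $\sigma$. Then $\sigma\mathbf v>0$ on all layers after $V_{j+1}$. If the cosine is $1-o(1)$, this also holds on $V_{j+1}$.*

The constants in (1) come from two profiles on $[0,1]$, the second a cycloid:
$$g_h(y)=\sqrt{8\min(y,1-y)},\qquad g_a\Big(\frac{\psi-\sin\psi}{2\pi}\Big)=1-\cos\psi\quad(0\le\psi\le2\pi).$$
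Both are continuous, concave and at most $2$, and vanish exactly at the endpoints. Direct calculation, using $g_a'=2\pi\cot(\psi/2)$, gives
$$\int_0^1\frac1{g_h}=\int_0^1\frac1{g_a}=1,\qquad \int_0^1(g_a')^2=4\pi^2,\qquad g_a''=-\frac{4\pi^2}{g_a^2}.\tag{2}$$
The continuous problem behind $g_a$ is a classical type of extremal Sturm–Liouville problem [6]. We use only the properties just listed.

**Lemma 3.** *Fix $\kappa>0$ and let $\ell=\Theta(\Lambda)$. Suppose a chain has $s_j\ge n(g(S_{j-1}/n)+\kappa)/\ell$ for all $j\ge1$. For large $n$, we have $h_G\ge8n/\ell^2$ if $g=g_h$, and $a_G\ge4\pi^2n/\ell^3$ if $g=g_a$.*

The last lemma is a Harnack-type inequality for arbitrary graphs.

**Lemma 4.** *Fix $\epsilon,K>0$. There is $c>0$ such that, for large $n$ and any graph satisfying (1), every $\mathbf u>0$ with $\mathbf E\mathbf u\le Kn\mathbf u$ satisfies*
$$\min_iu_i\ge n^{-1+c}\cdot\frac1n\sum_iu_i.$$

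## 4 Limits for Regular Graphs

On a regular graph, the signed adjacency matrix, the signed Laplacian and their degree-normalized versions all give the same estimator. Reliable reversal still occurs.

**Theorem 3.** *Fix $\epsilon\in(0,1/4)$. There is an integer $m$ such that, for every large $d$, some $d$-regular graph on $n=m(d+1)$ nodes has edge connectivity at least $d^{1-\epsilon}$ and disjoint sets $U,W$, each of size at least $(1/2-\epsilon)n$, with the following property. For every fixed $p\in[\epsilon,1/2-\epsilon]$, the spectral method is right on $U$ and wrong on $W$ with probability at least $1-\epsilon-o(1)$.*

*Proof sketch.* We link many cliques in a path and bridge its middle with a copy of the graph from Lemma 1, whose nodes are also replaced by cliques. The eigenvector concentrates on the clique with the largest noisy eigenvalue. Whichever side contains that clique, the sign reverses across the bridge. ∎

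Exact recovery is easy on these graphs: decode each clique separately, and align the cliques by majority votes across the large links.

## 5 Concluding Remarks

The accuracy $\delta^2$ cannot be improved even with a linear eigen gap, and expansion alone guarantees spectral recovery only in very dense graphs. Our results are asymptotic, and we have not optimized the size of the graph in Lemma 1. Two questions remain open here: the smallest such graph, and the analogue of Theorem 2 under a bound $d_{\max}=o(n)$.

## References

1. E. Abbe, A. S. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749.
2. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
3. C. L. Baldwin, C. R. Laumann, B. Spivak. The sign phase transition in the problem of interfering directed paths. arXiv:1709.03516.
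4. K. Bello, J. Honorio. Exact inference in structured prediction. *NeurIPS*, 2019.
5. S. M. Cioabă, D. A. Gregory. Principal eigenvectors of irregular graphs. *Electron. J. Linear Algebra*, 2007.
6. Yu. Egorov, V. Kondratiev. *On Spectral Theory of Elliptic Operators*. Birkhäuser, 1996.
7. Z. Füredi, J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1981.
8. A. Globerson, T. Roughgarden, D. Sontag, C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.
9. J. L. Kelly. A new interpretation of information rate. *Bell System Tech. J.*, 1956.
10. V. L. Nguyen, B. Z. Spivak, B. I. Shklovskii. Tunnel hopping in disordered systems. *Sov. Phys. JETP*, 1985.
11. A. Singer. Angular synchronization by eigenvectors and semidefinite programming. arXiv:0905.3174.
12. M. Tait, J. Tobin. Characterizing graphs of maximum principal ratio. arXiv:1511.06378.
13. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
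14. Y. Yu, T. Wang, R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.
15. Y. Zhang. On the principal eigenvector of a graph. arXiv:2107.14421.
16. V. Zheng, J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527.

## Appendix A: Technical Lemmas

**Lemma 5** (matrix Hoeffding [13], as applied in [16, Lemma 1]). *For $\mathbf y^*=\mathbf 1$ and $t>0$,*
$$\mathbb P(\|\mathbf A-\beta\mathbf E\|\ge t)\le2n\exp\big(-t^2/(32d_{\max})\big).$$

**Lemma 6** (Davis–Kahan, in the form of [14]). *For symmetric $\mathbf M,\mathbf F$ with $\lambda_1(\mathbf M)>\lambda_2(\mathbf M)$,*
$$\sin\theta(\mathbf v_1(\mathbf M),\mathbf v_1(\mathbf F))\le\frac{2\|\mathbf M-\mathbf F\|}{\lambda_1(\mathbf M)-\lambda_2(\mathbf M)}.$$

**Lemma 7** (Füredi–Komlós [7]). *For fixed $p\in(0,1/2)$ and the complete graph on $d+1$ nodes, $\lambda_1(\mathbf A)-\beta d-(1-\beta^2)/\beta$ converges in distribution to $\mathcal N(0,2(1-\beta^2))$.*

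## Appendix B: Detailed Proofs

In B.1 and B.2, put $\eta=(\log\Lambda)/\Lambda$. Then $1/(\Lambda\eta)=o(1)$ and $\eta^\Lambda=n^{-1+o(1)}$.

### B.1 Proof of Theorem 1

**Step 1: Construction.** Take $H$ from Lemma 1, with depth $D$. Let $G^0$ be the chain with $U=V_0$ of size $\lceil\alpha n\rceil$ and $r=\lceil2(D+2)\Lambda/\epsilon\rceil$ further layers, whose sizes differ by at most one.

Let $j(t)$ be the least $j$ with $\eta^{j-1}\le n^{-t}$, so that $j(t)=(t+o(1))\Lambda$. Identify the nodes of $H$ with distinct nodes of $G^0$ as follows:

- the source lies in $V_0$;
- level $t$ lies in $V_{j(t)}$ for $0<t<D$;
- the sink lies in $V_k$, where $k=j(D+2)$.

Add the edges of $H$ to obtain $G$. The set $W=\bigcup_{j\ge k+3}V_j$ has the required size.

Both adjacency matrices are within $o(n)$ of $\mathbf 1_U\mathbf 1_U^\top$ in Frobenius norm, and $d_{\max}=|U|+o(n)$. Weyl's inequality and Lemma 6 give the claimed eigen gap and $\delta$. Lemma 3, with $\kappa=1$ and $\ell=3n/\min_js_j$, gives the expansion bounds. This proves (a). Part (b) follows from Lemma 2(i) and (iii), with $j=1$.

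**Step 2: Bounding the eigenvector on $G$.** Put $B=4|V(H)|$ and $\psi_j=\max\{\eta^{j-1},(B/\lambda)^{D+1}\}$. Define $\phi_i=1$ on $V_0$, $\phi_i=(B/\lambda)^t$ on level $t$ of $H$, and $\phi_i=\psi_j$ on the remaining nodes of $V_j$, $j\ge1$.

A node $i$ of $H$ in $V_j$, $j\ge2$, has $\psi_j=O(\phi_i)$. Unless it is the sink, it also has $\phi_i=O(\psi_j/\eta)$. For any $i\in V_j$ with $j\ge2$, the contributions to $(\mathbf E\boldsymbol\phi)_i$ are therefore as follows.

- Neighbors outside $H$ contribute $O(n\psi_j/(\Lambda\eta))=o(n\phi_i)$.
- If $i\notin H$, the sink contributes at most $\lambda\phi_i/4$. Other nodes of $H$ contribute $O(\phi_i/\eta^2)=o(n\phi_i)$.
- If $i\in H$, its predecessors in $H$ contribute at most $\lambda\phi_i/4$. Other nodes of $H$ contribute $O(\phi_i)$.

Lemma 2(ii) gives $|\mathbf v|\le\boldsymbol\phi$.

**Step 3: Following the sign.** For $i$ at level $t\ge1$ of $H$, these estimates and the eigenvector equation give
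$$\lambda^tv_i=\sum_{i'\text{ predecessor of }i}z_{ii'}\lambda^{t-1}v_{i'}+o(1).$$
Since $H$ is fixed, $\lambda^Dv_{\rm sink}=\Sigma_H+o(1)$. The same estimates give, uniformly for $i\in V_{k+1}$,
$$\lambda^{D+1}v_i=z_{i,\rm sink}\Sigma_H+o(1).$$
With probability $1-o(1)$, these signs $z_{i,\rm sink}$ have average $\beta+o(1)$. If also $\Sigma_H\le-1$, then $\cos\theta(\mathbf v^{(k+1)},-\mathbf 1)=\beta+o(1)$. Lemma 2 now gives $\mathbf v<0$ on $W$ and $\mathbf v>0$ on $U$. ∎

### B.2 Proof of Theorem 2

**Step 1: A two-step bound for (a).** Put $d_0=n/\Lambda^3$, so that $d_{\min}\ge4d_0$. Let $\mathbf X=\mathbf A-\beta\mathbf E$ and $\mathbf A_t=\beta\mathbf E+t\mathbf X$ for $t\in[0,1]$. Note that $|\mathbf A_t|\le\mathbf E$.

Each entry of $\mathbf X\mathbf E$, and each off-diagonal entry of $\mathbf X^2$, is a sum of $(\mathbf E^2)_{ij}$ independent bounded centered variables. By Hoeffding's inequality, with probability $1-O(1/n)$ all these entries are $O(\sqrt{(\mathbf E^2)_{ij}\log n})$. The diagonal of $\mathbf X^2$ is nonnegative. Thus, for some $b=\Theta(\log n)$ and all $t,i,j$,
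$$(\mathbf A_t^2)_{ij}\ge\tfrac12\beta^2(\mathbf E^2)_{ij}-b.$$
The row sums of $\mathbf X$ are the diagonal entries of $\mathbf X\mathbf E$. Testing on $\mathbf 1$ therefore gives $\beta d_0\le\lambda_1(\mathbf A_t)\le n$ on the same event.

**Step 2: Nonnegative dominant eigenvectors are positive.** Suppose $\mathbf v\ge0$ has mean one and $\mathbf A_t\mathbf v=\lambda\mathbf v$, where $\lambda=\lambda_1(\mathbf A_t)$. Then
$$\lambda^2\mathbf v\ge\tfrac12\beta^2\mathbf E^2\mathbf v-bn\mathbf 1.\tag{3}$$
Put $\tilde{\mathbf v}=\mathbf v+(b/n)\mathbf 1$ and $K=2/\beta$. By (3) and $\mathbf E^2\mathbf 1\le n^2\mathbf 1$, we have $\mathbf E^2\tilde{\mathbf v}\le(Kn)^2\tilde{\mathbf v}$.

Consequently $\mathbf u=\tilde{\mathbf v}+\mathbf E\tilde{\mathbf v}/(Kn)$ satisfies $\mathbf E\mathbf u\le Kn\mathbf u$, and its mean is at least one. Lemma 4 and the inequality $\lambda\mathbf v\le\mathbf E\mathbf v$ yield
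$$n^{-1+c}\le u_i\le\frac{2(\mathbf E\mathbf v)_i}{\lambda}+\frac{2b}{n}.$$
For large $n$, it follows that $(\mathbf E\mathbf v)_i\ge\lambda n^{-1+c}/4$ for every $i$. Hence $(\mathbf E^2\mathbf v)_i\ge\beta d_0^2n^{-1+c}\gg bn$. By (3), $\mathbf v>0$.

**Step 3: Continuity.** Consider the set of $t\in[0,1]$ for which $\mathbf A_t$ has a nonnegative dominant eigenvector. It is closed, and contains $0$ by Perron–Frobenius.

At any such $t$, the eigenvector is positive by Step 2. The eigenvalue is also simple. Otherwise, subtracting a suitable multiple of another dominant eigenvector would produce a nonnegative one with a zero entry. Simple eigenvectors vary continuously, so the set is open in $[0,1]$. It therefore contains $1$, which proves (a).

**Step 4: The examples for (b).** Let $g$ be the relevant profile and $\ell=(1-\epsilon)^{-1/3}\Lambda$. By (2), we can fix $\kappa\in(0,1/4)$ with
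$$\nu=(1-\epsilon)^{-1/3}\int_\kappa^{1-\kappa}\frac{dy}{g(y)+\kappa}>1.$$
Build a chain with $s_0=\lceil\kappa n\rceil$ and $s_j=\lceil n(g(S_{j-1}/n)+\kappa)/\ell\rceil$, merging any remainder into the last full layer. Lemma 3 gives the required expansion.

Let $k$ be the first index with $S_k\ge(1-\kappa)n$. A Riemann sum gives $k=(\nu+o(1))\Lambda$, so $\eta^k=o(1/n)$. Join one node $i_0\in V_0$ to every node of $W=\bigcup_{j>k}V_j$, a set of size $(\kappa+o(1))n$.

Set $\phi_i=1$ on $V_0$ and $\phi_i=\max\{\eta^{j-1},4/\lambda\}$ on $V_j$, $j\ge1$. Outside $V_0\cup V_1$, chain neighbors contribute $o(n\phi_i)$ to $(\mathbf E\boldsymbol\phi)_i$, and $i_0$ contributes at most $\lambda\phi_i/4$. Thus $|\mathbf v|\le\boldsymbol\phi$.

On $W$, the eigenvector equation now reads $\lambda v_i=z_{ii_0}+o(1)$. With high probability, at least $(p\kappa-o(1))n$ entries are negative, while those on $V_0$ are positive. This proves (b) with $c=\kappa/2$. ∎

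### B.3 Proof of Lemma 1

A *bundle* of width $M$ consists of $M$ internally disjoint two-edge paths with common endpoints. Its path sum is a sum of $M$ independent signs of mean $\beta^2$. Write it as $\beta^2MY$, where
$$\mathbb EY=1,\qquad \operatorname{Var}Y=2x/M,\qquad x=(\beta^{-4}-1)/2.$$

**Step 1: One noise level.** Start from a source $a_0=b_0$. For $t=1,\dots,m$, add nodes $a_t,b_t,c_t$ and the following connections:

- two bundles of width $M$ in series from $a_{t-1}$ to $a_t$, and likewise from $b_{t-1}$ to $b_t$;
- a bundle of width $\lceil\beta^2M^2\rceil$ from each of $a_{t-1},b_{t-1}$ to $c_t$;
- a bundle of width one from $c_t$ to $b_t$, whose sign we call $\zeta_t$.

Divide the path sums from the source to $a_t$ and $b_t$ by $(\beta^2M)^{2t}$. For fixed $m$, as $M\to\infty$, they equal $1+o_P(1)$ and $B_t+o_P(1)$ respectively, where
$$B_0=1,\qquad B_t=B_{t-1}+\zeta_t(1+B_{t-1}).$$
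Thus $B_m=2\prod_{t\le m}(1+\zeta_t)-1$. This equals $-1$ with probability $1-(1-2p(1-p))^m$.

Take $b_m$ as the sink, and discard nodes on no shortest source–sink path. Choosing $m$ and then $M$ large gives a graded graph of even depth with $\mathbb P(\Sigma\ge0)<\epsilon/3$.

**Step 2: All noise levels in the interval.** Let $I$ be the compact range of $x$. The failure probability of a fixed graph is continuous in $x$. By compactness, there are integers $Q,K$ with $I\subset[0,K/Q]$, and graphs $H_0,\dots,H_K$ from Step 1, such that
$$\mathbb P(\Sigma_{H_k}\ge0)<\epsilon/3\quad\text{whenever }x\in I\text{ and }|x-k/Q|\le1/Q.$$

For a new large integer $M$, form branch $k$ by placing in series:

- the graph $H_k$;
- $(K+1-k)M^2$ narrow bundles, each of width $M$;
- one or more wide bundles, each of width at least $M^3$, bringing all branches to a common depth $O(M^2)$.

Choose the last width so that the product of all appended widths is within a factor two of $Be^{-Mk^2/(2Q)}$. This is possible for a sufficiently large common number $B$. Let $H$ consist of these branches in parallel.

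The following estimates are uniform on $I$. The product of the variables $Y$ for the wide bundles has mean one and variance $O(1/M)$. For the narrow bundles, Hoeffding's inequality gives $\max|Y-1|\le M^{-1/3}$ with probability $1-o(1)$. Since $\mathbb E(Y-1)^4=O(M^{-2})$, Chebyshev's inequality gives
$$\sum(Y-1)=O_P(\sqrt M),\qquad \sum(Y-1)^2=2x(K+1-k)M+O_P(1).$$
Expanding the logarithm, their product is $\exp(-x(K+1-k)M+o_P(M))$. After completing the square, the path sum of branch $k$ is
$$\Sigma_{H_k}\,B'\exp\Big(-\frac{MQ}{2}(x-k/Q)^2+o_P(M)\Big),$$
where $B'>0$ does not depend on $k$.

At most two indices have $|x-k/Q|<1/Q$, and one has $|x-k/Q|\le1/(2Q)$. With probability at least $1-2\epsilon/3$, these indices all have $\Sigma_{H_k}\le-1$. The graphs $H_k$ are fixed, so every other branch is smaller in absolute value than the nearest one by a factor at least $\exp(3M/(8Q)-o_P(M))$. Taking $M$ large proves the lemma. ∎

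### B.4 Proof of Lemma 2

By Lemma 5 and Hoeffding's inequality, with probability $1-o(1)$,
$$\|\mathbf A-\beta\mathbf E\|\le n^{2/3},\qquad \Big|\sum_{i'\in V_j}(A_{ii'}-\beta E_{ii'})\Big|\le n^{2/3}\quad\text{for all }i,j.\tag{4}$$

(i) Only $O(n^2/\Lambda)$ edges are not contained in $V_0$. Hence $\|\mathbf A-\beta\mathbf 1_{V_0}\mathbf 1_{V_0}^\top\|=o(n)$. Weyl's inequality gives the eigenvalue claims, and Lemma 6 gives a scaling with $\|\mathbf v-\mathbf 1_{V_0}\|=o(\sqrt n)$. By Cauchy–Schwarz and (4),
$$\lambda v_i=\beta(\mathbf E\mathbf 1_{V_0})_i+o(n)$$
uniformly in $i$. Rescaling by $1+o(1)$ proves (i).

(ii) If $\max_i|v_i|/\phi_i=M>1$, the maximum is attained outside $V_0\cup V_1$. At that node, $\lambda M\phi_i\le M(\mathbf E\boldsymbol\phi)_i\le\lambda M\phi_i/2$, a contradiction.

(iii) Put $s=n/\Lambda$ and $T=\bigcup_{k>j}V_k$. Then
$$(\lambda\mathbf I-\mathbf A_{TT})\mathbf v_T=\mathbf A_{T,V_j}\mathbf v^{(j)}.$$
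Both submatrices of $\mathbf A$ have norm $O(s)$, so $\|\mathbf v_T\|=O(s/n)\|\mathbf v^{(j)}\|$. For $i\in V_{j+1}$, Cauchy–Schwarz gives
$$\lambda v_i=\sum_{i'\in V_j}A_{ii'}v_{i'}+o(\sqrt s\,\|\mathbf v^{(j)}\|).\tag{5}$$
By (4), $\lambda\mathbf v^{(j+1)}$ differs from $\beta\langle\mathbf 1,\mathbf v^{(j)}\rangle\mathbf 1$ by a vector of norm $o(s\|\mathbf v^{(j)}\|)$. The main term has sign $\sigma$ and norm $\Omega(s\|\mathbf v^{(j)}\|)$. Thus $\cos\theta(\mathbf v^{(j+1)},\sigma\mathbf 1)=1-o(1)$.

The error is uniform in $j$ and requires only an input cosine of at least $\beta/2$. By induction, the same conclusion holds on every later layer.

Finally, if the cosine on $V_j$ is $1-o(1)$, then $\mathbf v^{(j)}=\sigma\|\mathbf v^{(j)}\|(\mathbf 1/\sqrt{s_j}+\mathbf e)$ with $\|\mathbf e\|=o(1)$. Equations (4) and (5) give $\sigma\lambda v_i=(\beta+o(1))\sqrt{s_j}\|\mathbf v^{(j)}\|>0$ on $V_{j+1}$. ∎

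### B.5 Proof of Lemma 3

By uniform continuity, for large $n$ and $1\le j<r$,
$$\min(s_j,s_{j+1})\ge ng(y)/\ell\quad\text{for all }y\in[S_{j-1}/n,S_{j+1}/n].\tag{6}$$

**Cheeger constant.** Put $h=8n/\ell^2$. Then $s_js_{j+1}\ge h\min(S_j,n-S_j)$ for all $j<r$. This follows from (6) for $j\ge1$, and from $s_0=\Theta(n)$ for $j=0$. Also $s_j\ge2h$ for all $j$.

Let $k$ be the first index with $S_k\ge n/2$. For a node set $X$, let $\pi_{ij}$ be the probability that $X$ separates independent uniform nodes of $V_i$ and $V_j$. The triangle inequality along the layers gives
$$e(X,X^c)\ge\sum_js_js_{j+1}\pi_{j,j+1}+\tfrac12s_k^2\pi_{kk}\ge h\sum_is_i\pi_{ik}.$$
The last sum is the expected number of nodes separated from a random node of $V_k$. It is at least $\min(|X|,n-|X|)$.

**Fiedler value.** Vectors supported on one layer and summing to zero are Laplacian eigenvectors with eigenvalue $\Omega(n/\Lambda)$. It remains to consider a layer-constant eigenvector $f$ with eigenvalue $\mu>0$.

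Put $F_j=s_js_{j+1}(f_{j+1}-f_j)$ and $F_{-1}=F_r=0$. Then $\mu s_jf_j=F_{j-1}-F_j$, so
$$\mu F_j=s_j(F_j-F_{j+1})+s_{j+1}(F_j-F_{j-1}).$$
Write $g_j=g_a(S_j/n)$ and $g_{-1}=0$. Scale $f$ so that $\max_{0\le j<r}F_j/g_j=1$. At a maximizing index, the mean value theorem for second differences and (2) give
$$\mu g_j\ge s_j(g_j-g_{j+1})+s_{j+1}(g_j-g_{j-1})=\frac{s_js_{j+1}(s_j+s_{j+1})}{2n^2}\cdot\frac{4\pi^2}{g_a(y)^2}$$
for some $y\in(S_{j-1}/n,S_{j+1}/n)$, where $S_{-1}=0$. If $j\ge1$, (6) gives $\mu\ge4\pi^2n/\ell^3$. If $j=0$, then $\mu=\Omega(n/\Lambda)$. ∎

### B.6 Proof of Lemma 4

**Step 1: Level sets.** Normalize $\min_iu_i=1$, and put
$$d_0=n/\Lambda^3,\qquad R=\Lambda\log^5\Lambda,\qquad \xi=(\log^2\Lambda)/\Lambda.$$
Recall that $d_{\min}\ge4d_0$. Level $j$ consists of the nodes with $R^j\le u_i<R^{j+1}$. Let $s_j$ be its size, $S_j=\sum_{i\le j}s_i$ and $m_j=\min(S_j,n-S_j)$.

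Since $\mathbf E\mathbf u\le Kn\mathbf u$, a node has at most $KnR^{1-t}$ neighbors lying $t$ or more levels above it. Applying this to a minimizer with $t=4$ gives $S_3\ge d_0$.

Call $j$ *active* if $m_j\ge d_0$. The *span* of an edge is the difference between the levels of its endpoints. Let $w_j$ be the sum of the spans of all edges from levels at most $j$ to levels above $j$. Separating spans $1$, spans $2$ to $6$, and spans at least $7$, we obtain
$$w_j\le s_js_{j+1}+O\big(nR^{-1}(s_{j-5}+\dots+s_j)+n^2R^{-6}\big).\tag{7}$$

**Step 2: Classifying active indices.** An active index is *rough* if $s_{j-5}+\dots+s_{j+1}>\xi m_j$. It is *thin* if $w_j\le nm_j/(\Lambda\log\Lambda)^2$. Let $\mathcal J$ be the set of active indices that are neither.

The function $1/(d_0+\min(y,n-y))$ has integral $O(\log\Lambda)$ on $[0,n]$. For a rough index, $[S_{j-6},S_{j+1}]$ contains an interval of length $\xi m_j$ through $S_j$, on which the integral is at least $\xi/3$. These intervals cover almost every point at most seven times. Hence there are $O(\xi^{-1}\log\Lambda)=o(\Lambda)$ rough indices.

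For $j\in\mathcal J$, the error in (7) is $O(nm_j/(\Lambda^2\log^3\Lambda))=o(w_j)$. Therefore $\sqrt{w_j}\le(1+o(1))(s_j+s_{j+1})/2$.

Let $g$ be either profile and put $g_j=g(S_j/n)$. For $j\in\mathcal J$, concavity gives $g\le(1+\xi)g_j$ on $[S_{j-1}/n,S_{j+1}/n]$. Integrating $1/g$ over these intervals, which overlap at most twice, yields
$$\sum_{j\in\mathcal J}\frac{\sqrt{w_j}}{g_j}\le(1+o(1))n.\tag{8}$$

**Step 3: The Cheeger hypothesis.** Since $w_j\ge h_Gm_j$, there are no thin indices. With $g=g_h$, each summand in (8) is at least $\sqrt{h_Gn/8}$. Thus $|\mathcal J|\le(1+o(1))\sqrt{8n/h_G}$.

**Step 4: The Fiedler hypothesis.** Let $f$ be constant on levels, with mean $\bar f$ and increment $\Delta_j$ from level $j$ to level $j+1$. Cauchy–Schwarz on each edge gives
$$a_G\sum_{i=1}^n(f_i-\bar f)^2\le\sum_jw_j\Delta_j^2.\tag{9}$$

Suppose $N$ thin indices have $m\le m_j<2m$. Give them increment one, and all other indices increment zero. At least $m$ nodes take each of two values differing by $N$, so (9) gives
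$$\tfrac12a_GmN^2\le\frac{2Nnm}{(\Lambda\log\Lambda)^2}.$$
Hence $N=O(\Lambda/\log^2\Lambda)$. There are $O(\log\Lambda)$ dyadic ranges between $d_0$ and $n$, so there are $o(\Lambda)$ thin indices.

Next take $g=g_a$, with $\Delta_j=g_j/w_j$ on $\mathcal J$ and zero elsewhere. Put $T=\sum_{\mathcal J}g_j^2/w_j$. View $f$ as a step function on $[0,1]$, with jumps at the points $S_j/n$. Integration by parts gives $T=-\int_0^1(f-\bar f)g'$. By Cauchy–Schwarz, (2) and (9),
$$T^2\le\frac{4\pi^2}{n}\sum_i(f_i-\bar f)^2\le\frac{4\pi^2T}{a_Gn}.$$
Hölder's inequality and (8) now give
$$|\mathcal J|^3\le\Big(\sum_{j\in\mathcal J}\frac{\sqrt{w_j}}{g_j}\Big)^2T\le(1+o(1))\frac{4\pi^2n}{a_G}.$$

**Step 5: Bounding the mean.** Under either hypothesis, the number $J$ of active indices is at most $((1+\epsilon)^{-1/3}+o(1))\Lambda$. Since $S_3\ge d_0$, the set $X=\{i:u_i\ge R^{J+4}\}$ has fewer than $d_0$ nodes. Each has at least $3d_0$ neighbors outside $X$, so
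$$3d_0\sum_{i\in X}u_i\le\sum_{i\notin X}(\mathbf E\mathbf u)_i\le Kn^2R^{J+4}.$$
The mean of $\mathbf u$ is therefore at most $R^{J+O(1)}$. Since $R^\Lambda=n^{1+o(1)}$, the lemma holds for any $0<c<1-(1+\epsilon)^{-1/3}$. ∎

### B.7 Proof of Theorem 3

**Step 1: Construction.** Take $H$ from Lemma 1 with parameter $\epsilon/2$ and depth $D$. Put $q=\lceil1/\epsilon\rceil$, and let $k$ be a large constant.

Form a skeleton from a path $x_{-k},\dots,x_{qD+1+k}$ of *thick* links. Attach $H$ with source $x_0$ and sink $x_{qD+1}$, and call its edges *single* links. Join each node at level $0<t<D$ to $x_{qt}$ by another thick link. The thick links form a spanning tree. Give them length $1/q$, and give single links length $1$.

The shortest source–sink paths are exactly the length-$D$ paths of $H$. To see this, give $x_j$ height $j/q$, and give level $t<D$ height $t$. Apart from single links at the sink, each link changes height by at most its length. A path that first reaches the sink by a thick link thus has length at least $D+1/q$. One that arrives by a single link has length at least $D$. Equality forces each earlier step to raise the height by its length, so the path stays in $H$.

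Replace each of the $m$ skeleton nodes by a *block* $K_{d+1}$. Replace a single link by one edge, and a thick link by $\lceil d^{1-1/q}\rceil$ or $\lceil d^{1-1/q}\rceil+1$ edges. Use distinct endpoints, called *ports*, for all these edges. Working inward from the leaves of the spanning tree, choose the multiplicities so that each block has an even number of ports. The last block has the right parity by the handshake lemma. Delete a perfect matching of the ports within each block.

The result is $d$-regular. A cut either splits a block, costing at least $d-1$ edges, or contains a whole thick link. This gives the edge connectivity.

Let $U$ consist of the blocks $x_j$ with $j\le0$, and $W$ of those with $j\ge qD+1$. Call the other blocks *interior*. Their number does not depend on $k$, so $U$ and $W$ have the required sizes when $k$ is large.

**Step 2: Block eigenvalues.** Give the deleted edges independent noisy signs too. Then $\mathbf A=\bigoplus_b\mathbf A_b+\mathbf A'$, where the $\mathbf A_b$ are independent noisy cliques. The matrix $\mathbf A'$ is supported on ports and has at most two entries $\pm1$ per row, so $\|\mathbf A'\|\le2$.

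Let $\mu_b=\lambda_1(\mathbf A_b)$, with unit eigenvector $\mathbf u_b$. As in Lemma 2(i), with probability $1-o(1)$ all entries of $\mathbf u_b$ are $(1+o(1))/\sqrt d$, and the other eigenvalues are $O(d^{2/3})$. With the same probability, the signs on each thick link have average $\beta+o(1)$.

Let $b_*$ maximize $\mu_b$, and put $\lambda=\lambda_1(\mathbf A)$ and $\tau_b=\lambda-\mu_b$. Each block has $o(d)$ ports. Testing on $\mathbf u_{b_*}$ and applying Weyl's inequality gives
$$\mu_{b_*}-o(1)\le\lambda\le\mu_{b_*}+2.$$

Fix a small $\gamma>0$, depending on $H$, and put $\tau=2\sqrt{(1-\beta^2)\log m}$. We apply Lemma 7 and the asymptotics of the maximum of $m$ independent Gaussians. For large $k$, with probability at least $1-\epsilon/2-o(1)$:

- $b_*$ is not interior;
- all $\tau_b$ with $b\ne b_*$ lie between two positive constants;
- $|\tau_b/\tau-1|\le\gamma$ for every interior block.

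One $k$ works for the whole range of $p$, because $1-\beta^2$ is bounded below.

**Step 3: Decay away from $b_*$.** Let $\mathbf v$ be any dominant eigenvector with $\|\mathbf v\|_\infty=1$, and put $\mathbf f=\mathbf A'\mathbf v$. For $b\ne b_*$, in operator norm,
$$(\lambda\mathbf I-\mathbf A_b)^{-1}=\frac{\mathbf I}{\lambda}+\frac{\mu_b}{\lambda\tau_b}\mathbf u_b\mathbf u_b^\top+O(d^{-4/3}).$$
Hence, for $i\in b$,
$$v_i=\frac{f_i}{\lambda}+\frac1{d\tau_b}\sum_{j\in b}(1+o(1))f_j.\tag{10}$$

Write $M_b=\max_{i\in b}|v_i|$, and let $\ell(b,b')$ be the length of a link. The deleted matching contributes $o(M_b)$ to (10). Therefore
$$M_b=O\Big(\sum_{b'\sim b}d^{-\ell(b,b')}M_{b'}\Big)\qquad(b\ne b_*).$$
Iterating a bounded number of times, and using $M_{b'}\le1$, gives $M_b=O(d^{-\operatorname{dist}(b_*,b)})$. In particular $M_{b_*}=1$.

Since $\|\mathbf f\|=O(\sqrt d)$, the component of $\mathbf v$ on $b_*$ orthogonal to $\mathbf u_{b_*}$ has norm $O(d^{-1/2})$. After a choice of sign, $v_i=1-o(1)$ throughout $b_*$. No dominant eigenvector can therefore vanish at a node of $b_*$, so $\lambda$ is simple.

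**Step 4: Leading coefficients.** Call a neighbor $b'$ a predecessor of $b$ if it precedes $b$ on a shortest path from $b_*$. Define
$$\omega_{b_*}=1,\qquad \omega_b=\frac1{\tau_b}\sum_{b'\text{ predecessor of }b}J_{bb'}\omega_{b'},$$
where $J=\beta$ on a thick link and $J$ is the edge sign on a single link.

By induction on distance, $d^{\operatorname{dist}(b_*,b)}v_i=\omega_b+o(1)$ for all $i\in b$, except possibly ports leading to predecessors. Indeed, Step 3 makes all contributions to (10) negligible except those from predecessor links. The far endpoints of those links are not exceptional, because every port belongs to only one link.

On the side containing $b_*$, all $\omega_b$ are positive. On the opposite side, Step 1 shows that every $\omega_b$ is a positive multiple of
$$\sum_P\ \prod_{e\in P}z_e\prod_{b'\in P\text{ interior}}\frac{\tau}{\tau_{b'}},$$
where $P$ ranges over the length-$D$ source–sink paths of $H$. For small $\gamma$, this sum is within $1/2$ of $\Sigma_H$, and so is negative whenever $\Sigma_H\le-1$.

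It remains to check the exceptional ports. At an incoming port of a thick link, the extra term $f_i/\lambda$ is $O(d^{-\operatorname{dist}(b_*,b)-1+1/q})$ and is negligible. Ports of single links are bounded in number, and we remove them from $U$ and $W$. For large $k$ and $d$, the size bounds still hold.

Thus $\mathbf v$ has one strict sign on $U$ and the opposite sign on $W$, with probability at least $1-\epsilon-o(1)$. ∎
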